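# Volume-Optimal Euclidean Representations of Finite Metric Spaces via Nagata Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $k$-point metric space embeds in $\mathbb R^m$ with distortion roughly $k^{2/m}$, whereas a volume argument forces only $k^{1/m}$. We prove that the volume bound is attained, up to a factor $k^{o(1)}$, on every class of spaces of Nagata dimension $\nu<m/2$. For every $m\ge2$, this threshold is exact. More generally, if the packing numbers are at most $A(R/r)^\sigma$ with $\sigma<m$, then distortion $A^{1/(m-\sigma)}k^{o(1)}$ suffices. By a separate argument, we embed every $k$-point weighted tree in the plane with distortion $\mathcal O(\sqrt k\log^2k)$, improving on $\mathcal O(k)$. Consequently, the worst-case distortion is $k^{1/m+o(1)}$ for weighted trees in every dimension, for weighted graphs of bounded treewidth when $m\ge3$, and for weighted planar graphs when $m\ge5$.

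## I. Introduction

Kratsios, Neuman and Pammer [1] derive learning guarantees on a finite metric space by representing it in $\mathbb R^m$. Lowering $m$ improves their rate in the sample size, but increases the distortion of the representation, which multiplies their bounds. For a $k$-point space and fixed $m\ge3$, they control this distortion by $k^{2/m}$ times logarithmic factors, following Matoušek [2]. That estimate uses nothing about the space except its cardinality. It is the same for a hierarchy, a planar network and an arbitrary metric. We ask which geometries admit better representations, and how much better they can be.

*a) The representation problem.* Let $\tau_m(\mathscr X)$ be the least distortion of an embedding of $\mathscr X$ into $\mathbb R^m$. For fixed $m$ and a given class of spaces, we seek the growth in $k$ of the largest value of $\tau_m(\mathscr X)$ over the $k$-point members of the class.

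*b) Two obstructions.* The first obstruction is volume: $k$ equidistant points need distortion of order $k^{1/m}$. This already affects the leaves of a star. The second is topology: a fine sample of a $\nu$-dimensional complex can force distant points to nearly collide when $m\le2\nu$. The Menger–Nöbeling theorem [3] says that compact spaces of dimension $\nu$ embed topologically in $\mathbb R^{2\nu+1}$, but it does not control distances. We show that, from that same dimension onward, the worst-case exponent is the one imposed by volume.

**Informal Theorem 1** (The volume bound and its threshold). *Fix $m\ge2$ and $\nu\ge0$. The $k$-point spaces of Nagata dimension at most $\nu$, with bounded Nagata constant, all embed in $\mathbb R^m$ with distortion $k^{1/m+o(1)}$ if and only if $m\ge2\nu+1$. Weighted trees attain this bound for $m=2$ as well.*

### A. Summary of contributions

Theorem 1 gives the general upper bound. It needs no doubling or aspect-ratio assumption, and it improves when the packing numbers of the space are small. Theorem 2 treats weighted trees in the plane, which lie just outside the range of Theorem 1. Theorem 3 collects the matching lower bounds, which follow from classical arguments.

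Our results determine exponents. We do not remove the subpolynomial factors, and we do not determine the exponent for planar graphs in dimensions three and four.

### B. Outline of paper

Section II fixes notation and states a preliminary change of metric. Section III contains the main results. Section IV discusses their meaning for learning, and Section V applies them to weighted graphs. The proofs are in Section VI, with two auxiliary facts in the Appendix.

### C. Comparison with related work

*a) Embeddings in fixed dimension.* Matoušek [2] proved the general upper bound $\mathcal O(k^{2/m}\log^{3/2}k)$ and the topological lower bound $\Omega(k^{1/\lceil m/2\rceil})$. For weighted trees, Gupta [4] obtained $\mathcal O(k^{1/(m-1)})$, against the lower bound $\Omega(k^{1/m})$. The volume bound was known to be attained by ultrametrics [5], and in the plane by unweighted trees [6] and unweighted outerplanar graphs [7]. See [8, Section 1] for an overview. To our knowledge, the gap for weighted trees had not been closed in any dimension $m\ge2$.

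*b) Snowflake embeddings.* Assouad's theorem and its refinements [9], [10] embed snowflakes of doubling spaces in a dimension governed by the doubling constant. Spaces of finite Nagata dimension have snowflakes that embed in products of trees [11]. David [12] maps their snowflakes into a Euclidean space of the sharp dimension, but not injectively. Our spaces need not be doubling, and our maps are injective.

*c) Origins of the techniques.* Putting a nerve in general position is the classical proof of the Menger–Nöbeling theorem. Spreading a complex at random and then perturbing it is the strategy of Gromov and Guth [13], who extended work of Kolmogorov and Barzdin. We alternate these operations across scales. The main point is to merge vertices of the nerve first, so that only logarithmically many interact at any place.

Our change of metric is in the spirit of the deformations of David and Semmes [14]. The argument that it preserves dimension adapts the quasisymmetric invariance in [11]. For trees, assigning ordered directions to paths goes back to [4], [6].

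## II. Preliminary

### A. Background and notation

*a) On metric spaces.* Throughout, $(\mathscr X,d)$ has $k\ge3$ points. A set is *$r$-separated* if its distinct points are at distance at least $r$. An *$s$-chain* is a finite sequence whose consecutive terms are at distance at most $s$. We write $\operatorname{mst}(S)$ for the length of a minimum spanning tree of $S$. A *dyadic* number is an integer power of two.

*b) On Lipschitz mappings.* For an injective $\varphi:\mathscr X\to\mathbb R^m$, let $\mathrm L_u(\varphi)$ and $\mathrm L_\ell(\varphi)$ be the maximum and minimum of $|\varphi(x)-\varphi(y)|/d(x,y)$ over $x\ne y$. The distortion is $\tau(\varphi)=\mathrm L_u(\varphi)/\mathrm L_\ell(\varphi)$, and $\tau_m(\mathscr X)=\min_\varphi\tau(\varphi)$.

*c) On Nagata dimension.* We say that $\mathscr X$ has *Nagata dimension at most $\nu$ with constant $c\ge1$*, or is a *$(\nu,c)$-space*, if the following holds. For every $s>0$ there is a coloring $\chi_s:\mathscr X\to\{0,\dots,\nu\}$ under which every monochromatic $s$-chain has diameter at most $cs$.

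Up to a change of $c$, this is the usual definition by covers [11]. It passes to subsets. Ultrametrics are $(0,1)$-spaces. Subsets of weighted trees are $(1,3)$-spaces: color each point by the parity of $\lfloor\text{depth}/s\rfloor$.

*d) On packing growth.* We say that $\mathscr X$ has *growth $(A,\sigma)$*, with $A\ge1$ and $\sigma\ge0$, if for all $0<r\le R$ every $r$-separated set of diameter at most $R$ has at most $A(R/r)^\sigma$ points. Every $k$-point space has growth $(k,0)$.

### B. Finite metric spaces are almost snowflakes

Our construction loses a factor in the Lipschitz constant at each scale, and there may be as many as $k$ relevant scales. Such losses can be absorbed when one embeds a snowflake $\hat d^{1/(1+\varepsilon)}$ of a metric $\hat d$. The next result reduces the problem to that case without increasing the dimension.

**Proposition 1** (Dimension-preserving change of metric). *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. If $(\mathscr X,d)$ is a $k$-point $(\nu,c)$-space and $0<\varepsilon\le1/8$, then there is a metric $\hat d$ such that $(\mathscr X,\hat d)$ is a $(\nu,C_0c^4)$-space and*
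$$c_0k^{-2\varepsilon}d^{1+\varepsilon}\le\hat d\le d^{1+\varepsilon}.\tag{1}$$

The proof is in Section VI-A.

## III. Set-up and main results

### A. A result on spaces of small Nagata dimension

**Theorem 1** (Volume-optimal Euclidean representation). *For every $m\in\mathbb N$ there is a constant $C_m$ such that the following holds. Let $\mathscr X$ be a $k$-point $(\nu,c)$-space with $2\nu+1\le m$, and put*
$$\omega=\sqrt{\log k\,\log(c\log k)}.$$
*If $\mathscr X$ has growth $(A,\sigma)$ with $\sigma<m$, then*
$$\tau_m(\mathscr X)\le\big(Ae^{C_m\omega}\big)^{1/(m-\sigma)}.\tag{2}$$
*In particular, $\tau_m(\mathscr X)\le k^{1/m}e^{C_m\omega}$ without any assumption on growth.*

**Remark 1.** The factor $e^{C_m\omega}$ is $k^{o(1)}$ whenever $c=k^{o(1)}$. The bound (2) also quantifies the benefit of extra coordinates. If $m'<m$ and $\tau_{m'}(\mathscr X)\le\Delta$, then $\mathscr X$ has growth $((3\Delta)^{m'},m')$. Hence, under the hypotheses of Theorem 1 with $c=k^{o(1)}$, we have $\tau_m(\mathscr X)\le\Delta^{m'/(m-m')}k^{o(1)}$.

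### B. A result on trees in the plane

**Theorem 2** (Planar representation of weighted trees). *There is an absolute constant $C$ such that every $k$-point subset $\mathscr X$ of a weighted tree satisfies*
$$\tau_2(\mathscr X)\le C\sqrt k\,\log^2k.$$

### C. Optimality

**Theorem 3** (Lower bounds). *Fix $m\ge2$. Implied constants depend only on $m$.*

(i) *The $k$-point equilateral space has $\tau_m\ge(k^{1/m}-1)/2$.*

(ii) *For every integer $A\ge2$ there is a tree with $A^3+1$ vertices, growth $(\mathcal O(A),1)$, and $\tau_m=\Omega(A^{1/(m-1)})$.*

(iii) *If $m\le2\nu$, there are $k$-point $(\nu,\mathcal O(1))$-spaces with $\tau_m=\Omega(k^{1/\lceil m/2\rceil})$.*

Parts (i) and (ii) show that the exponent in (2) is optimal for $\sigma=0$ and $\sigma=1$. Part (iii) is Matoušek's obstruction [2]. Since $\lceil m/2\rceil<m$, it shows that the condition $2\nu+1\le m$ cannot be relaxed.

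## IV. Ramifications on statistical learning

### A. The cost of a low-dimensional representation

Normalize an encoder $\varphi:\mathscr X\to\mathbb R^m$ by $\mathrm L_u(\varphi)=1$. By McShane's extension theorem, every real $1$-Lipschitz hypothesis on $\mathscr X$ factors as $g\circ\varphi$ with $g:\mathbb R^m\to\mathbb R$ being $\tau(\varphi)$-Lipschitz. The hypotheses $d(\cdot,y)$ show that no smaller constant works. Thus the worst-case loss of regularity from an $m$-dimensional bottleneck is $k^{1/m+o(1)}$ when $\nu<m/2$ and $c$ is bounded.

For $m\ge3$, inserting Theorem 1 into [1, Theorem 1] bounds the $1$-Wasserstein error of the empirical measure of $N$ samples on such a space by
$$\mathbb E\,\mathcal W(\mathbb P,\mathbb P^N)\le\operatorname{diam}(\mathscr X)\,\big(k^{1+o(1)}/N\big)^{1/m}.$$
This replaces $k^{2+o(1)}$ by $k^{1+o(1)}$, which is the best worst-case exponent that this use of embeddings can give. It does not beat the direct total-variation bound $\operatorname{diam}(\mathscr X)\sqrt{k/N}$. The gain matters when the learner must work with the representation itself.

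### B. Comparison with linear dimension reduction

The general bound of [2] comes from random projection. No choice of projection can replace our construction: there are $k$-point subsets of $\mathbb R^{m+1}$, of Nagata dimension zero with bounded constant, on which every linear map to $\mathbb R^m$ has distortion $\Omega(k^{2/m})$. See Appendix B.

## V. Application to weighted graphs

### A. Setting

Let $\mathscr X$ be any set of $k$ vertices in a connected graph with positive edge lengths, equipped with the shortest-path metric. Liu [15] proved that for each finite graph $H$ there is a constant $c_H$ such that all weighted $H$-minor-free graphs are $(2,c_H)$-spaces. They are $(1,c_H)$-spaces when $H$ is planar, which covers every class of bounded treewidth.

### B. Result

Theorems 1 and 2 now give the following.

**Corollary 1** (Representation of graph metrics). *For each class and fixed dimension in Table I, $\tau_m(\mathscr X)\le k^{1/m+o(1)}$. The exponent is optimal whenever the class contains all stars.*

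**Table I.** Distortion exponents for weighted graphs.

| Class | Dimension | Earlier upper exponent | New upper exponent |
|---|---|---|---|
| Trees | $m\ge2$ | $1/(m-1)$ [4] | $1/m$ |
| Bounded treewidth | $m\ge3$ | $2/m$ [2] | $1/m$ |
| Planar, or $H$-minor-free | $m\ge5$ | $2/m$ [2] | $1/m$ |

The second row fails for $m=2$, since subdivisions of $K_5$ need distortion $\Omega(k)$.

## VI. Proofs

### A. Proof of Proposition 1

Define
$$\mu(x,r)=\sum_{z\in\mathscr X}\Big(\frac r{r+d(x,z)}\Big)^2\in[1,k],\qquad\Phi(x,r)=r^{1+\varepsilon}\mu(x,r)^{-2\varepsilon}.$$
For $\lambda\ge1$ we have $\mu(x,r)\le\mu(x,\lambda r)\le\lambda^2\mu(x,r)$. If $d(x,y)\le r$, then $\mu(y,r)\le4\mu(x,r)$. Consequently,
$$\lambda^{1/2}\le\frac{\Phi(x,\lambda r)}{\Phi(x,r)}\le\lambda^2,\qquad\frac12\le\frac{\Phi(y,r)}{\Phi(x,r)}\le2\quad\text{if }d(x,y)\le r.\tag{3}$$
Give each pair $x\neq y$ the length $\max\{\Phi(x,d(x,y)),\Phi(y,d(x,y))\}$, and let $\hat d$ be the resulting shortest-path distance. We claim that
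$$c_0\Phi(x,d(x,y))\le\hat d(x,y)\le2\Phi(x,d(x,y)).\tag{4}$$
The upper bounds in (4) and (1) are immediate. The lower bound in (4) implies the one in (1).

*Step 1: the lower bound in (4).* Put $R=d(x,y)$ and $\theta=2^{-22}$. Take a path $x=x_0,x_1,\dots$ to $y$, and stop it at its first point at distance at least $R$ from $x$. For each of its steps, write $r_i=d(x_i,x_{i+1})$ and $u_i=d(x,x_i)<R$. The intervals $[u_i,u_i+r_i]$ cover $[0,R)$.

If some $r_i\ge\theta R$, that step has length at least $\theta^2\Phi(x,R)/2$ by (3). Assume therefore that all $r_i<\theta R$. Call step $i$ *heavy* if
$$\mu(x_i,r_i)>(r_i/R)^{1/2}\mu(x,R).$$

Fix $r=2^{-a}R\le\theta R$ with $a\in\mathbb N$. Among the heavy steps with $r/2<r_i\le r$, choose a maximal family $I$ whose values $u_i$ are pairwise at least $r$ apart. For every $z$,
$$\sum_{i\in I}\Big(\frac r{r+d(x_i,z)}\Big)^2\le36\Big(\frac R{R+d(x,z)}\Big)^2.$$
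Indeed, $d(x_i,z)\ge|u_i-d(x,z)|$ bounds the left side by $4$, which suffices when $d(x,z)\le2R$. Otherwise there are at most $R/r$ terms, each at most $4r^2/d(x,z)^2$.

Summing over $z$ and using heaviness gives $|I|\le51(R/r)^{1/2}$. By maximality, the intervals of the heavy steps of this size lie in $\bigcup_{i\in I}[u_i-r,u_i+2r]$, which has measure at most $153\sqrt{rR}$. Summing over $r$, all heavy intervals together cover measure at most $523\sqrt\theta R<R/2$.

The remaining steps thus satisfy $\sum r_i\ge R/2$. Each has $\Phi(x_i,r_i)\ge(r_i/R)\Phi(x,R)$. This proves (4) with $c_0=\theta^2/2$.

*Step 2: the dimension.* Fix $\hat s>0$, and put $M=32c$ and $T=M^4\hat s/c_0$. Define $r(x)$ by $\Phi(x,r(x))=T$. Let $s(x)$ be the integer power of $M$ in $(r(x)/M^2,r(x)/M]$. Give $x$ the color $\chi_{s(x)}(x)$. By (3) and (4),
$$\hat d(x,y)\le\hat s\ \Longrightarrow\ d(x,y)\le\min\{s(x),s(y)\}.$$

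Consider a monochromatic $\hat s$-chain for $\hat d$ that starts at $x$. Let $\mathcal B$ be the closed $d$-ball of radius $r(x)$ about $x$. By (3), $r(y)\in[r(x)/4,4r(x)]$ on $\mathcal B$. Hence, on $\mathcal B$, the function $s(\cdot)$ takes values in $\{S/M,S\}$ for some $S\le4r(x)/M$.

Look at the longest initial part of the chain inside $\mathcal B$. Each run of points with value $S/M$ has $d$-diameter at most $cS/M$. Since $c+2\le M$, the points with value $S$ form an $S$-chain. It is monochromatic for $\chi_S$, so its diameter is at most $cS$. The initial part therefore has diameter at most $(c+1)S$. A further point would lie within $(c+2)S<r(x)$ of $x$, so the chain never leaves $\mathcal B$.

By (4), all its points are within $\hat d$-distance $2T$ of $x$. Applying this to subchains bounds its $\hat d$-diameter by $2M^4\hat s/c_0$. ∎

### B. Proof of Theorem 1

In this subsection, $C$ denotes constants depending only on $m$. For the two lemmas, let $(\mathscr X,\hat d)$ be a finite $(\nu,\hat c)$-space with $2\nu+1\le m$, and put $K=8(\nu+1)(\hat c+1)$. Distances in $\mathscr X$ refer to $\hat d$ unless stated otherwise.

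**Lemma 1** (Partition of unity). *For every $s>0$ there are finitely many functions $\lambda_U:\mathscr X\to[0,1]$ with sum $1$ and supports of diameter at most $s$, such that at most $\nu+1$ are nonzero at any point and*
$$\sum_U|\lambda_U(x)-\lambda_U(y)|\le K\hat d(x,y)/s.$$

*Proof.* Put $s'=s/(\hat c+1)$. Let $U$ range over the classes of points joined by monochromatic $s'$-chains for $\chi_{s'}$, and set $w_U=(1-2\hat d(\cdot,U)/s')_+$. Classes of the same color are more than $s'$ apart, so at most one $w_U$ per color is nonzero at each point. Also $\sum_Uw_U\ge1$. Take $\lambda_U=w_U/\sum_Vw_V$. ∎

The next lemma turns a map with few collisions into one with none between distant points. Its loss does not depend on how many supports are mapped to the same place.

**Lemma 2** (Separation at one scale). *Let $q\ge2$ be an integer. There is $\Lambda\in[1,Cq^{m^2}]$, depending only on $q$ and $m$, with the following property. Let $t>0$ and $0<s\le\rho$, and suppose that $f:\mathscr X\to\mathbb R^m$ satisfies:*

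(a) *$|f(x)-f(y)|\le t$ whenever $\hat d(x,y)\le s$;*

(b) *no $\rho$-separated set of $q$ points has an image of diameter at most $t$.*

*Then there is $g:\mathscr X\to\mathbb R^m$ with $\|g-f\|_\infty\le3t$ and*
$$|g(x)-g(y)|\le4Kt\,\hat d(x,y)/s\qquad\text{if }\hat d(x,y)\le s,\tag{5}$$
$$|g(x)-g(y)|\ge t/\Lambda\qquad\text{if }\hat d(x,y)\ge4\rho.\tag{6}$$

*Proof.* Partition $\mathbb R^m$ into grid cubes of diameter $t$. In the preimage of each cube choose a maximal $\rho$-separated set. It has fewer than $q$ points by (b). Let $Z$ be the union of these sets.

Choose points $p_z\in B(f(z),t)$, for $z\in Z$, one at a time. We require $p_z$ to be at distance at least $\eta t$ from the affine hull of any $m$ or fewer earlier points $p_{z'}$ with $|f(z')-f(z)|\le11t$. There are at most $Cq^m$ such hulls. Each lies in a hyperplane, and so excludes at most a fraction $C\eta$ of the ball. The choice is therefore possible with $\eta=q^{-m}/C$ for a suitable $C$.

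Take the partition of unity at scale $s$. For each $U$, pick a point $x_U$ in the support of $\lambda_U$. Then pick a *label* $z(U)\in Z$ such that $\hat d(x_U,z(U))<\rho$ and $f(z(U))$ lies in the same cube as $f(x_U)$. Define
$$g(x)=\sum_U\lambda_U(x)\,p_{z(U)}.$$
If $\lambda_U(x)>0$, then
$$\hat d(x,z(U))<2\rho,\qquad|f(z(U))-f(x)|\le2t,\qquad|p_{z(U)}-f(x)|\le3t.$$
This gives $\|g-f\|_\infty\le3t$. It also gives (5), by (a) and the identity
$$g(x)-g(y)=\sum_U(\lambda_U(x)-\lambda_U(y))\,(p_{z(U)}-f(x)).$$

Now let $\hat d(x,y)\ge4\rho$. If $|f(x)-f(y)|>7t$, then (6) is clear, so assume otherwise. The labels used by $x$ are disjoint from those used by $y$. Together they number at most $2\nu+2\le m+1$, and their $f$-images are pairwise within $11t$. List their points $p_0,\dots,p_l$ in the order of selection. By disjointness,
$$g(x)-g(y)=\sum_{i=1}^la_i(p_i-p_0)\qquad\text{with}\qquad\sum_{i=1}^l|a_i|\ge1.$$
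The singular values of the matrix with columns $p_i-p_0$ have product at least $(\eta t)^l$, and each is at most $13\sqrt m\,t$. The smallest is thus at least $\eta^mt/C$, which proves (6). ∎

*Proof of Theorem 1.* If $k$ is bounded in terms of $m$, or if $\omega>(\log k)/32$, then (2) follows from the bound $\tau_1(\mathscr X)\le16k$ of Lemma 4 in the Appendix. We exclude these cases, and scale $d$ to have diameter $1$.

*Step 1: parameters.* Put
$$L=e^\omega,\qquad\varepsilon=\frac{4\omega}{\log k}\le\frac18,\qquad\kappa=\frac{e^{8\omega}}{c_0},\qquad q=\lceil3\log_2k\rceil+2.$$
Take $\hat d$ from Proposition 1. Then $\hat d\le1$, $K\le Cc^4$, and
$$\hat d^{1/(1+\varepsilon)}\le d\le\kappa\,\hat d^{1/(1+\varepsilon)}.\tag{7}$$
Take $\Lambda$ from Lemma 2, and put $\Gamma=104(\nu+1)\Lambda\le(\log k)^C$. Since $k$ is large,
$$L^\varepsilon=(c\log k)^4\ge5K,\qquad L\ge\Gamma^2.\tag{8}$$

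Let $h$ be the least positive integer such that
$$(L/\Gamma)^{mh}\ge2P_h,\qquad\text{where }P_h=\min\{k,\ A(32\kappa L^{h+1})^\sigma\}.\tag{9}$$
By (8), $h\le C(\log k)/\omega$, so $\Gamma^{mh}\le e^{C\omega}$. Minimality gives
$$(L/\Gamma)^{m(h-1)}<2A(32\kappa L^h)^\sigma,$$
and this also holds trivially if $h=1$. Hence
$$L^{(m-\sigma)h}\le Ae^{C\omega}.\tag{10}$$
For $i\in\mathbb Z$, set $t_i=L^{-i}$, $s_i=t_i^{1+\varepsilon}$ and $\rho_i=4s_{i-h}$.

*Step 2: the random construction.* Starting from $f_0=0$, we build maps $f_i$ that satisfy (a) with $(t,s)=(t_i,s_i)$. Say that stage $i$ *succeeds* if $f_i$ also satisfies (b) with $\rho=\rho_i$.

If the stage succeeds, let $g_i$ be given by Lemma 2. If it fails, obtain $g_i$ from Lemma 2 with $\rho=2$, for which (b) is vacuous. The choices can be made measurably, for instance by taking the first admissible rational point for each $p_z$.

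With the partition of unity at scale $s_i$, set
$$f_{i+1}=g_i+\sum_U\lambda_U\,\xi_{i,U},$$
where the $\xi_{i,U}$ are fresh independent vectors, uniform in $B(0,t_i/(8\Lambda))$. If $\hat d(x,y)\le s_{i+1}$, then (5), Lemma 1 and (8) give
$$|f_{i+1}(x)-f_{i+1}(y)|\le5Kt_iL^{-1-\varepsilon}\le t_{i+1}.$$
Thus (a) persists.

Since $\|f_{i+1}-f_i\|_\infty\le4t_i$, the maps converge to a limit $f_\infty$. For $i<j\le\infty$,
$$\|f_j-f_i\|_\infty\le5t_i,\qquad\|f_j-g_i\|_\infty\le\frac{t_i}{8\Lambda}+5t_{i+1}\le\frac{t_i}{4\Lambda}.\tag{11}$$
Therefore, if stage $i$ succeeds, then for all $i<j\le\infty$,
$$\hat d(x,y)\ge4\rho_i\ \Longrightarrow\ |f_j(x)-f_j(y)|\ge\frac{t_i}{2\Lambda}\ge20t_{i+1}.\tag{12}$$

*Step 3: all stages succeed with probability at least $1/2$.* Stages $i\le h$ succeed because $\rho_i>1$. For $i>h$, fix in advance a maximal $s_i$-separated set $\mathcal N_i$. A *candidate* for stage $i$ is a $q$-point subset of $\mathcal N_i$ whose pairwise distances all lie in $[2s_{i-h},16s_{i-h-1}]$.

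Suppose that $i$ is the first stage to fail. Take a set violating (b), and replace each of its points by a point of $\mathcal N_i$ within distance $s_i$. The resulting $q$-point set $Y$ is $2s_{i-h}$-separated, and $\operatorname{diam}f_i(Y)\le3t_i$. By (12) for stage $i-1$, its diameter is less than $4\rho_{i-1}$. So $Y$ is a candidate. By (11),
$$\operatorname{diam}f_{j+1}(Y)\le13t_{j+1}\qquad\text{for }i-h\le j<i.\tag{13}$$

We bound the probability of (13) for a fixed candidate $Y$. Fix $j$ in this range. No support at scale $s_j$ contains two points of $Y$. For each $y\in Y$, select $U_y$ with $\lambda_{U_y}(y)\ge1/(\nu+1)$. Condition on all earlier stages and on the unselected vectors $\xi_{j,U}$. The points $f_{j+1}(y)$ are then independent, and each is uniform in a ball of radius at least $t_j/(8\Lambda(\nu+1))$.

They all lie within $13t_{j+1}$ of the first with probability at most $(\Gamma/L)^{m(q-1)}$. Conditioning successively over the $h$ values of $j$, we find that (13) has probability at most $(\Gamma/L)^{mh(q-1)}$.

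It remains to count candidates. By (7), $\mathcal N_i$ is $t_i$-separated for $d$, and a $\hat d$-ball of radius $16s_{i-h-1}$ has $d$-diameter at most $32\kappa L^{h+1}t_i$. Such a ball contains at most $P_h$ points of $\mathcal N_i$. Each stage therefore has at most $kP_h^{q-1}$ candidates.

A given pair of points belongs to candidates of at most two stages, so at most $k^2$ stages have any candidate. By (9), the probability that some stage fails is at most $k^32^{1-q}\le1/2$.

*Step 4: the distortion.* Assume that all stages succeed. For $x\ne y$, choose $i\ge0$ with $s_{i+1}<\hat d(x,y)\le s_i$. By (a), (11) and (7),
$$|f_\infty(x)-f_\infty(y)|\le11t_i\le11L\,d(x,y).$$
Since $4\rho_{i+h+2}=16s_{i+2}\le s_{i+1}$, we get from (12) and (7)
$$|f_\infty(x)-f_\infty(y)|\ge\frac{t_{i+h+2}}{2\Lambda}\ge\frac{d(x,y)}{2\Lambda\kappa L^{h+2}}.$$
Thus $\tau(f_\infty)\le22\Lambda\kappa L^{h+3}\le e^{C\omega}L^h$. Now (10) and $m-\sigma\le m$ give (2). ∎

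### C. Proof of Theorem 2

In this subsection, $C$ denotes absolute constants. Pass to the subtree spanned by $\mathscr X$, and suppress the vertices of degree two that are outside $\mathscr X$. This leaves a tree with $n\le2k$ vertices, all of which we embed. Root the tree, assume that $n$ is large, and put $b=\lceil\sqrt n/\log n\rceil$.

We divide the vertices into $\mathcal O(n/b)$ classes and give each class its own direction. Call a vertex *heavy* if its subtree has more than $b$ vertices, and *light* otherwise. The heavy vertices form a rooted subtree with at most $n/b$ leaves. Partition them into at most $2n/b$ descending *spines*: start a new spine at the root, and at each heavy child of a vertex that has several heavy children.

A *bush* is a maximal subtree of light vertices. For each spine, list the bushes attached to it by increasing depth of attachment. Cut this list into consecutive *groups* of at most $2b$ vertices, where all but the last have at least $b$ vertices.

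The spines and groups are the *classes*. Their number is $B\le5n/b$. Order the spines in depth-first preorder, and insert the groups of each spine, in their order, immediately before it. Give the $j$th class the slope $\gamma=j/B$. Each edge takes the class of its lower endpoint.

Let $a(x)$ be the lowest heavy ancestor of $x$, possibly $x$ itself. Let $\alpha(x)$ be the distance of $a(x)$ from the root, and let $r(x)=d(x,a(x))$. Both $\alpha$ and $r$ are $1$-Lipschitz. The directions will separate different classes, and the following lemma separates the points of one group.

**Lemma 3** (Interleaving a group). *For each group $G$ there is $u:G\to\mathbb R$ such that, with $H=\alpha+u$, the following hold for all $x,y\in G$:*

(i) *$|u(x)-r(x)|\le r(x)/2$;*

(ii) *$|u(x)-u(y)|\le C\log n\cdot d(x,y)$;*

(iii) *if $d(x,y)\le8\min\{r(x),r(y)\}$, then $|H(x)-H(y)|\ge d(x,y)/(Cb\log^2n)$.*

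*Proof.* Choose a dyadic $\theta$ with $2^{-9}<b\theta\le2^{-8}$.

*Step 1: contraction.* Call the edge above a light vertex $v$ *short* if its length is at most $\theta r(v)$. Setting short lengths to zero gives a pseudometric $\tilde d$. The heights $\tilde r(x)=\tilde d(x,a(x))$ satisfy $\frac{255}{256}r\le\tilde r\le r$. For $x,y\in G$,
$$\tilde d(x,y)>0\ \Longrightarrow\ d(x,y)\ge\theta r(x)/2.\tag{14}$$
Indeed, if $d(x,y)<\theta r(x)/2$, then every vertex on the path from $x$ to $y$ has $r>r(x)/2$, so all edges of the path are short.

*Step 2: random perturbation.* For dyadic $\rho$ and integers $32\le l\le2/\theta$, consider the points of $G$ with $|\tilde r-l\rho|<\rho$. Declare two of them equivalent if their lowest common ancestor has $\tilde r>(l-1)\rho$. Each equivalence class $W$ has $\tilde d$-diameter less than $4\rho$. The function
$$w_W=(\rho-|\tilde r-l\rho|)\mathbf 1_W$$
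is $1$-Lipschitz for $\tilde d$, because a path from $W$ to $G\setminus W$ must leave the band $|\tilde r-l\rho|<\rho$.

With independent $\xi_W$ uniform in $[0,1]$, put
$$u_0=\tilde r+\sum_W\xi_Ww_W,\qquad H_0=\alpha+u_0.$$
A point $x$ lies in at most two sets $W$ for each $\rho$, and their functions sum to at most $\rho$ at $x$. Only $\mathcal O(\log n)$ values of $\rho$ occur at $x$, all below $\tilde r(x)/31$. Thus $0\le u_0-\tilde r\le2\tilde r/31$, and $u_0$ is $C\log n$-Lipschitz for $\tilde d$.

Set $t_i=\theta2^i$, and partition $G$ into *slots*
$$S_{i,j}=\{x\in G:\ 2^i\le\tilde r(x)<2^{i+1},\ \ 2jt_i\le H_0(x)<(2j+2)t_i\},\qquad i,j\in\mathbb Z.$$
On $S_{i,j}$, both $r$ and $u_0$ lie in $[0,3\cdot2^i]$. Since $d(x,y)\le r(x)+r(y)+|\alpha(x)-\alpha(y)|$ on $G$, the slot has $d$-diameter at most $10\cdot2^i$.

*Step 3: slots have short spanning trees.* Fix $i$ and a dyadic $\rho\in[t_i,2^{i-5}]$. Put $q=2^i/\rho+\lceil C\log n\rceil$. Consider $q$ points with $\tilde r\in[2^i,2^{i+1})$ that are $4\rho$-separated for $\tilde d$. Each lies in a set $W$ of scale $\rho$ that contains none of the others and has $w_W\ge\rho/2$ at that point.

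Conditionally on the remaining variables, their $H_0$-values are independent, with densities at most $2/\rho$. So the probability that some such set lies in a single slot is at most
$$\Big(\frac{2eb}q\Big)^q\Big(\frac{4t_i}\rho\Big)^{q-1}\le2eb\,(8eb\theta)^{q-1}\le2eb\,2^{1-q}.$$
There are $\mathcal O(b\log n)$ relevant pairs $(i,\rho)$. We can therefore fix the $\xi_W$ so that none of these events occurs.

In a slot $S=S_{i,j}$, take a maximal $4\rho$-separated set for $\tilde d$ for each such $\rho$. Join each point of $S$ to the finest of these sets, and each point of each set to the next coarser one. Finally, join the points of the coarsest set by a path. This connects $S$ with total $\tilde d$-length at most
$$8bt_i+C\sum_\rho\rho\,(2^i/\rho+\log n)\le C2^i\log n.$$
The subtree spanned by $S$ has no larger $\tilde d$-length. Restoring its at most $2b$ short edges adds at most $6b\theta2^i\le 2^i$. Hence $\operatorname{mst}(S)\le C2^i\log n$ for $d$.

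*Step 4: filling the slots.* Lemma 4 gives a noncontracting, $32b$-Lipschitz map $\psi_S:S\to[0,C2^i\log^2n]$. Choose $\eta=\theta/(C\log^2n)$, with $C$ so large that $\eta\psi_S\le t_i/64$. Define
$$H(x)=(2j+1)t_i+\eta\psi_S(x)\quad\text{for }x\in S=S_{i,j},\qquad u=H-\alpha.$$
Then $|u-u_0|\le2t_i\le2\theta r$ on $S$, which gives (i).

Within one slot, (ii) and (iii) follow from the properties of $\psi_S$. Points in different slots have $\tilde d>0$, so (14) and the Lipschitz bound for $u_0$ give (ii).

For (iii), suppose that the two different slots have first indices $i\le i'$. The hypothesis implies $i'\le i+4$ and $d(x,y)\le24\cdot2^i$. The centers $(2j+1)t_i$ and $(2j'+1)t_{i'}$ are distinct multiples of $t_i$, and both offsets lie in $[0,t_i/4]$. Hence $|H(x)-H(y)|\ge3t_i/4\ge\theta d(x,y)/32$. ∎

*Proof of Theorem 2.* For heavy $v$, let $F(v)=\sum_e\ell_e(1,\gamma_e)$, where the sum runs over the edges from the root to $v$, with lengths $\ell_e$ and slopes $\gamma_e$. For $x$ in a group $G$, let
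$$F(x)=F(a(x))+u(x)(1,\gamma_G).$$

*Case 1: $x$ and $y$ are not in a common group.* Their lowest common ancestor $z$ is then heavy. By Lemma 3(i), $F(x)-F(z)$ is a nonnegative combination of the vectors $(1,\gamma_e)$ on the path from $z$ to $x$, with total weight between $d(x,z)/2$ and $3d(x,z)/2$. The same holds for $y$. Thus $|F(x)-F(y)|\le3d(x,y)$. If $z\in\{x,y\}$, the first coordinate gives the lower bound $d(x,y)/2$.

Otherwise, all classes on one of the two paths strictly precede all classes on the other. To see this, consider the two children of $z$ on these paths.

- If both are light, the paths lie in two different groups.
- If both are heavy, the classes in their subtrees form disjoint intervals of the order.
- If only the child toward $x$ is light, let $G$ be its group and $P$ the spine of $z$. Each class on the path to $y$ is $P$, a class after $P$, or the group of a bush attached lower on $P$. Such a group does not precede $G$, and it differs from $G$ by assumption.

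Choose $\gamma_*$ midway between the two sets of slopes. The functional $(X,Y)\mapsto Y-\gamma_*X$ then shows that $|F(x)-F(y)|\ge d(x,y)/(6B)$.

*Case 2: $x$ and $y$ lie in one group $G$, attached to the spine $P$.* Write $\Delta$ for differences of values at $x$ and $y$. Then
$$\Delta F=\Delta\alpha\,(1,\gamma_P)+\Delta u\,(1,\gamma_G).$$
Lemma 3(ii) gives $|\Delta F|\le C\log n\cdot d(x,y)$. Since $\gamma_P-\gamma_G\ge1/B$, we also have
$$|\Delta F|\ge\max\{|\Delta H|,\ |\Delta\alpha|/(2B)\}.$$
Assume $r(y)\le r(x)$. If $d(x,y)\le8r(y)$, then Lemma 3(iii) applies. Otherwise, Lemma 3(i) gives $r(x)\le2|\Delta u|+3r(y)$, so
$$d(x,y)\le r(x)+r(y)+|\Delta\alpha|\le2|\Delta H|+3|\Delta\alpha|+d(x,y)/2.$$
Hence $|\Delta F|\ge d(x,y)/(CB)$.

Altogether, $\tau(F)\le C\log n\cdot\max\{B,\ b\log^2n\}\le C\sqrt n\log^2n$. ∎

### D. Proof of Theorem 3

(i) Scale an embedding so that all image distances lie in $[1,\tau]$. The open balls of radius $1/2$ about the images are disjoint and lie in a ball of radius $\tau+1/2$. Hence $k\le(2\tau+1)^m$.

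(ii) Join $A$ paths of length $1$ at a point $o$, with vertices spaced $A^{-2}$ apart. This tree has growth $(\mathcal O(A),1)$. Let $\varphi$ have $\mathrm L_u(\varphi)=1$ and $\mathrm L_\ell(\varphi)=\delta$. We may assume $\delta\ge1/A$.

On each path, take the first vertex whose image is at least $\delta$ from $\varphi(o)$. These vertices are at least $2\delta$ apart, so their images are $2\delta^2$-separated. The images lie within $\delta^2$ of a sphere of radius $\delta$. Comparing volumes gives $A=\mathcal O(\delta^{-(m-1)})$.

(iii) Let $j=\lceil m/2\rceil\le\nu$, and let $\Sigma$ be the $j$-skeleton of a regular simplex with $2j+3$ vertices, with the Euclidean metric. As a finite union of $j$-simplices, $\Sigma$ has Nagata dimension $j$ [11]. Choose $k$ points that are $\delta$-dense in $\Sigma$, with $\delta=\mathcal O(k^{-1/j})$.

By Kirszbraun's theorem, a $1$-Lipschitz map of these points into $\mathbb R^m\subseteq\mathbb R^{2j}$ extends to a $1$-Lipschitz map of $\Sigma$. The van Kampen–Flores theorem [16] states that every continuous map $\Sigma\to\mathbb R^{2j}$ identifies two points of disjoint faces. The nearest sample points to these two are $\Omega(1)$ apart, while their images are within $2\delta$. ∎

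## Appendix

### A. Short embeddings in the line

The following version of the line embedding of [2] also controls the length of the image.

**Lemma 4.** *Every metric space $S$ with $s$ points has a noncontracting, $16s$-Lipschitz map into an interval of length at most $C\operatorname{mst}(S)\log(2s)$, where $C$ is absolute.*

*Proof.* For dyadic $\rho$, a *$\rho$-cluster* is a class of points joined by $\rho$-chains. A minimum spanning tree of $S$ restricts to one of each $\rho$-cluster $Q$, and $\operatorname{mst}(Q)\le\rho|Q|$.

We embed clusters recursively, starting from singletons. Let $Q_1,\dots,Q_l$ be the $\rho/2$-clusters in $Q$, and pick $z_a\in Q_a$. Order them along an Euler tour of the minimum spanning tree, so that $\sum_ad(z_a,z_{a+1})\le2\operatorname{mst}(Q)$. Place their embeddings consecutively, with gaps
$$d(z_a,z_{a+1})+\operatorname{diam}Q_a+\operatorname{diam}Q_{a+1}.$$
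The map is noncontracting by the triangle inequality, and the new gaps total at most $4\operatorname{mst}(Q)$. The image of $Q$ therefore has length at most
$$4\sum_{\text{dyadic }\rho'\le\rho}\min\{\operatorname{mst}(Q),\ \rho'|Q|\}\le8\rho|Q|.$$
Points at distance in $(\rho/2,\rho]$ share a $\rho$-cluster, which gives the Lipschitz bound. For $s\ge2$, the length bound follows by evaluating the sum for $Q=S$ and the least dyadic $\rho\ge\operatorname{mst}(S)$. ∎

### B. Linear maps do not attain the volume bound

Let $D_l=\{\sum_{i=1}^la_i4^{-i}:a_i\in\{0,1\}\}$, so that $D_l+2D_l$ is $4^{-l}$-dense in $[0,1]$. For each coordinate $e$ of $\mathbb R^{m+1}$, take two sets:

- the points with coordinate $e$ equal to $1$ and all others in $2D_l-1$;
- the points with coordinate $e$ equal to $0$ and all others in $-4D_l$.

The union of these sets has $k\le2(m+1)2^{lm}$ points. It lies in a fixed finite union of sets that are bi-Lipschitz equivalent to ultrametrics. By the finite union theorem of [11], it is a $(0,\mathcal O(1))$-space.

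Every point on the boundary of $[-1,1]^{m+1}$ is within $\mathcal O(4^{-l})$ of a difference of two of its points. A nonzero linear map $T$ to $\mathbb R^m$ vanishes at one boundary point, and has a value of length at least $\|T\|$ at another. Its distortion is therefore $\Omega(4^l)=\Omega(k^{2/m})$.
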